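# On the Size of Semidefinite Programs for Moment Bounds on the Maximum of Low-Rank Square Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unluturk, Padmanabhan and Natarajan gave an exact completely positive program for the largest expected maximum of $K$ quadratics in Bernoulli variables with given means and lower bounds on covariances. We ask how large a semidefinite program must be to replace it when each quadratic is a sum of $r$ squares of affine functions, with $r$ fixed. A linear program of size $K\varepsilon^{-r/2}$, times a polynomial in the input length, achieves relative error $\varepsilon$. We prove, without any complexity assumption, that semidefinite programs in which the moments enter affinely can improve neither exponent. We also show that the exact bound is NP-hard for a single square, and that the exponent $r/2$ is optimal for running time under the strong exponential time hypothesis.

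## 1 Introduction

We consider maxima of square losses
$$f(\xi)=\max_{k\in[K]}\|\mathbf B_k\xi+\mathbf d_k\|^2,\qquad \xi\in\{0,1\}^n, \tag{1}$$
where $\mathbf B_k\in\mathbb Z^{r\times n}$, $\mathbf d_k\in\mathbb Z^r$ and $r\ge1$ is fixed. The distribution of the random vector $\tilde\xi$ is known only to belong to
$$\mathcal P=\{\mathbb P\text{ on }\{0,1\}^n:\ \mathbb E_{\mathbb P}[\tilde\xi]=\mu,\ \ \mathbb E_{\mathbb P}[\tilde\xi_i\tilde\xi_j]\ge\Sigma_{ij}\ \ \forall i<j\}.$$
The quantity of interest is
$$V(\mu,\Sigma)=\max_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[f(\tilde\xi)]. \tag{P}$$

For arbitrary quadratic pieces, Unluturk, Padmanabhan and Natarajan [1] express (P) exactly with $K$ completely positive matrices of order $2n+1$. They compute with its doubly nonnegative relaxation, and they ask about the quality of bounds for structured quadratics.

**Motivation.** The case $K=r=1$ is the worst-case mean squared error of a linear predictor with binary features, an instance of the regression application in [1]. For support $\mathbb R^n$, a small semidefinite program (SDP) is exact [1]. One might hope that low rank gives Bernoulli variables a small SDP too, or at least one that grows only with $\log(1/\varepsilon)$. We show that, in the worst case, replacing the squares by tangent planes on a grid is essentially the best one can do.

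Our contributions are as follows.

1. Problem (P) is NP-hard for $K=r=1$, even when all means are $1/2$ (Lemma 2).
2. A linear program (LP) of size $O(n^2K\varepsilon^{-r/2}\log 2R)$ has relative error $\varepsilon$, where $R$ bounds the affine functions in (1) (Theorem 1). This combines known ideas and serves as the benchmark.
3. Our main result matches this benchmark (Theorem 2). For every $\delta\in(0,1)$, all small $\varepsilon$ and all $K\le\varepsilon^{-1/\delta}$, some loss (1) with $n\le\varepsilon^{-\delta}$ requires size
$$(K\varepsilon^{-r/2})^{1-\delta}.$$
This holds for every SDP that has error at most $\varepsilon\max f$ for all feasible moments and in which the moments enter affinely, as they do in [1].
4. Under the strong exponential time hypothesis (SETH), the exponent $r/2$ is also optimal for the running time of deterministic algorithms, already for $K=1$ (Theorem 3).

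Section 2 reviews related work. Section 3 constructs the hard losses and the LP, and Section 4 proves the matching lower bounds. Section 5 gives examples and Section 6 concludes.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\mathbb Z_q=\{0,\dots,q-1\}$. The restriction of a vector $x$ to an index set $J$ is $x_J$, and $\mathbb I(\cdot)$ is an indicator. For matrices, $\mathbf A\bullet\mathbf B=\operatorname{tr}(\mathbf A^T\mathbf B)$ and $\|\mathbf A\|$ is the Frobenius norm. The maximum of $f$ on the cube is $\|f\|_\infty$. A *PSD factorization of order $s$* of a function $h(y,x)$ is a representation $h(y,x)=\mathbf P_y\bullet\mathbf Q_x$ with positive semidefinite $s\times s$ matrices.

## 2 Literature Review

We discuss moment bounds first and then lower bounds for semidefinite formulations.

### 2.1 Moment Bounds and Low-Rank Quadratics

The ambiguity set comes from [2], where the bound is shown to be tractable for pieces with nonnegative off-diagonal coefficients. Its version on a box is studied in [3]. The hardness argument in [1] uses an unstructured quadratic.

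If only means are given, the dual separation problem for (1) maximizes convex functions of $r+1$ linear forms over the cube. This takes polynomial time by the zonotope method of [4]. The difficulty found here is therefore caused by the covariance bounds.

In deterministic optimization, Vavasis [5] approximates quadratic programs with few concave directions by a grid. One concave direction already gives NP-hardness [6]. Geometrically increasing weights inside one square are used for this purpose by Matsui [7] and by Chen and Xia [8]. We use such weights too, but covariance lower bounds allow us to compare the square only with submodular quadratics. A related phenomenon is the exponential number of breakpoints in parametric minimum cut [9]. We also borrow complemented copies of variables and auxiliary variables for monomials from pseudo-Boolean optimization [10], and unary encodings of integers from [11].

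### 2.2 Lower Bounds for Semidefinite Formulations

Semidefinite formulations correspond to PSD factorizations [12]. Lee, Raghavendra and Steurer [13] derive lower bounds on these from lower bounds on sum-of-squares degree. Kothari and Lin [14] strengthen the method to nearly exponential bounds for constraint satisfaction; see also [15].

We need the exact exponent of a polynomial bound, which the theorems of [13, 14] do not supply. Our construction has $q^M$ relevant points, with $M$ fixed and $q$ large. Applying [13, Theorem 1.8] to a quadratic in $M$ bits, each addressed by its own index, gives about $q^{M/4}$. This corresponds to $\varepsilon^{-r/8}$. No analysis of that matrix can go beyond $O(q^{\lceil M/2\rceil})$, because nonnegative quadratics in $M$ bits are sums of squares of polynomials of degree $\lceil M/2\rceil$ [16].

Proposition 1 follows the proof scheme of [13] with two changes. The bits are addressed by overlapping sets of indices, in the spirit of [17], and a trace truncation replaces the rescaling of the factors. Together these give $q^{(1-\delta)M}$.

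## 3 Hardness and a Linear Programming Reformulation

The set $\mathcal P$ is nonempty exactly when
$$0\le\mu_i\le1,\qquad \Sigma_{ij}\le\mu_i,\qquad\Sigma_{ij}\le\mu_j. \tag{2}$$
Necessity is clear. For sufficiency, take the comonotone coupling $\tilde\xi_i=\mathbb I(\tilde U\le\mu_i)$ with $\tilde U$ uniform on $[0,1]$. There are $n^2+n$ inequalities in (2).

A quadratic $G(\xi)=c+\sum_ic_i\xi_i+\sum_{i<j}c_{ij}\xi_i\xi_j$ is *submodular* if all $c_{ij}\le0$. Let $\widehat G(\mu,\Sigma)$ be obtained by substituting $\mu_i$ for $\xi_i$ and $\Sigma_{ij}$ for $\xi_i\xi_j$. For submodular $G$,
$$\mathbb E_{\mathbb P}[G(\tilde\xi)]\le\widehat G(\mu,\Sigma)\qquad\forall\,\mathbb P\in\mathcal P. \tag{3}$$

### 3.1 A Family of Hard Losses

We build a loss that touches a submodular majorant at $q^M$ points. Fix integers $q\ge2$, $m\ge1$ and $m_0\ge0$, and put $M=rm+m_0$. Split $[M]$ into groups $I_1,\dots,I_r$ of size $m$ and a group $I_0$ of size $m_0$.

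The vector $z$ consists of bits $u_{i,a},v_{i,a}$ for $i\in[M]$ and $a\in[q-1]$. For a vector of *digits* $x\in\mathbb Z_q^M$, the *code word* $z(x)$ is given by
$$u_{i,a}=\mathbb I(x_i\ge a),\qquad v_{i,a}=\mathbb I(x_i<a).$$
For arbitrary $z$, define the affine functions
$$X_i=\sum_au_{i,a},\qquad Y_i=\sum_a(1-v_{i,a}),\qquad W_i=\sum_a(2a-1)(u_{i,a}+1-v_{i,a}).$$
Within each group $I_\rho$, $\rho\in[r]$, give the digits the weights $w_i=1,4q,\dots,(4q)^{m-1}$. Set
$$t_\rho=\sum_{i\in I_\rho}w_i(X_i+Y_i),\qquad S_\rho=\sum_{i\in I_\rho}w_i(X_i-Y_i),$$
$$G_\rho=4\sum_{i,j\in I_\rho,\ i\ne j}w_iw_jX_iY_j+2\sum_{i\in I_\rho}w_i^2W_i.$$
Note that $0\le t_\rho\le(4q)^m/2$.

The group $I_0$ has $n_0=2m_0(q-1)$ bits. For $k\in\mathbb Z_q^{I_0}$, let $\operatorname{agr}_k(z)$ count those bits that agree with the encoding of $k$. This is an affine function of $z$. Define
$$f=\max_{k\in\mathbb Z_q^{I_0}}\Big[(t_1+\operatorname{agr}_k)^2+\sum_{\rho=2}^rt_\rho^2\Big],\qquad G=\sum_{\rho=1}^rG_\rho+2n_0t_1+n_0^2. \tag{4}$$
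The loss $f$ has the form (1) with $q^{m_0}$ pieces. For $m_0=0$ it is the single piece $\sum_\rho t_\rho^2$.

**Lemma 1.** *The quadratic $G$ is submodular. The difference $\Delta=G-f$ takes nonnegative integer values and vanishes exactly at the code words. Moreover, $S_\rho^2\le4\Delta$ for every $\rho\in[r]$.*

*Proof.* The only products in $G$ are $u_{i,a}v_{j,b}$, with coefficient $-4w_iw_j$. Integrality is clear. We have
$$\Delta=\sum_\rho(G_\rho-t_\rho^2)+\Big[(t_1+n_0)^2-(t_1+\max_k\operatorname{agr}_k)^2\Big].$$
The bracket is nonnegative. It vanishes exactly when the bits of $I_0$ encode some $k$.

Since $t_\rho^2=4(\sum w_iX_i)(\sum w_iY_i)+S_\rho^2$,
$$G_\rho-t_\rho^2=2\sum_{i\in I_\rho}w_i^2(W_i-X_i^2-Y_i^2)+\Big[2\sum_{i\in I_\rho}w_i^2(X_i-Y_i)^2-S_\rho^2\Big]. \tag{5}$$
The sum of $X$ distinct positive odd numbers is at least $X^2$, with equality only for the first $X$ of them. Hence $W_i\ge X_i^2+Y_i^2$, with equality exactly when both $u_{i,a}$ and $1-v_{i,a}$ are nonincreasing in $a$.

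The bracket in (5) is zero if $X_i=Y_i$ throughout $I_\rho$. Otherwise, let $j$ have the largest weight among the digits of $I_\rho$ with $X_j\ne Y_j$. The lighter digits contribute at most $(q-1)w_j/(4q-1)\le w_j/4$ to $|S_\rho|$. Thus $|S_\rho|\le\frac54w_j|X_j-Y_j|$, and the bracket is at least
$$\tfrac7{16}w_j^2(X_j-Y_j)^2.$$
This is positive and at least $S_\rho^2/4$. The equality conditions together say that $z$ is a code word. ∎

**Lemma 2.** *Problem (P) is NP-hard for $K=r=1$, with all means equal to $1/2$ and $\mathcal P$ nonempty.*

*Proof.* The following question is NP-hard: given rationals $\pi_{ij}=\pi_{ji}\in[0,1]$, are there fair Bernoulli variables $\tilde x_1,\dots,\tilde x_m$ with $\mathbb P(\tilde x_i\ne\tilde x_j)=\pi_{ij}$ for all $i\neq j$? It is the membership problem for the cut polytope, which is linearly isomorphic to the correlation polytope [18, 19].

Take $q=2$, $r=1$ and $m_0=0$, so that
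$$f=\Big(\sum_{i=1}^m8^{i-1}(u_i-v_i+1)\Big)^2.$$
Give every bit mean $1/2$. Require $\mathbb E[\tilde u_i\tilde v_j]\ge\pi_{ij}/2$ for $i\ne j$, and set the other lower bounds to zero. Then (2) holds.

By Lemma 1 and (3), $\mathbb E[f]\le\mathbb E[G]\le\widehat G$. Both are equalities exactly when $\tilde v_i=1-\tilde u_i$ almost surely and $\mathbb E[\tilde u_i(1-\tilde u_j)]=\pi_{ij}/2$ for all $i\ne j$. Thus $V=\widehat G$ exactly when the answer is yes. ∎

### 3.2 The Linear Program

**Definition 1.** An *$\varepsilon$-formulation of size $s$* for $f$ consists of linear equations and a linear matrix inequality
$$\mathcal L(\mu,\Sigma,\omega,\lambda)\succeq0$$
of order $s$. Here $\omega$ is a scalar, $\lambda$ is any finite list of auxiliary variables, and the equations and $\mathcal L$ are jointly affine in all arguments. For every $(\mu,\Sigma)$ satisfying (2), the supremum of the feasible $\omega$ must differ from $V(\mu,\Sigma)$ by at most $\varepsilon\|f\|_\infty$.

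The coefficients may be arbitrary real numbers depending on $f$ and $\varepsilon$. Several blocks count by the sum of their orders, and a linear inequality is a block of order one. The doubly nonnegative relaxation in [1] is a system of this type with size $O(Kn^2)$. Relative error $\varepsilon$ implies the required accuracy, since $0\le V\le\|f\|_\infty$.

**Theorem 1.** *Fix $r$. Let $f$ have the form (1), with all entries of $\mathbf B_k\xi+\mathbf d_k$ at most $R\ge1$ in absolute value on the cube. For $\varepsilon\in(0,1)$ there is a linear $\varepsilon$-formulation of size $O(n^2K\varepsilon^{-r/2}\log2R)$ whose value lies in $[(1-\varepsilon)V,V]$. For rational input of length $L$, this value can be computed in time $\varepsilon^{-r/2}\operatorname{poly}(L,\log(1/\varepsilon))$.*

*Proof.* Let $b=\lceil\sqrt{r/\varepsilon}\,\rceil$. Let $\mathcal N$ be the union of the grids $(2^l/b)\{-b,\dots,b\}^r$ for $1\le l\le1+\log_2R$. It has $O(\varepsilon^{-r/2}\log 2R)$ points.

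Let $t\in\mathbb Z^r$ with $0<\|t\|_\infty\le R$, and choose $l$ with $2^{l-1}\le\|t\|_\infty<2^l$. Rounding to the $l$-th grid gives $\tau\in\mathcal N$ with $\|t-\tau\|^2\le\varepsilon\|t\|^2$. For $t=0$, take $\tau=0$. Since $2\tau^Tt-\|\tau\|^2=\|t\|^2-\|t-\tau\|^2$, the function
$$f_\varepsilon(\xi)=\max_{k\in[K],\,\tau\in\mathcal N}\big[2\tau^T(\mathbf B_k\xi+\mathbf d_k)-\|\tau\|^2\big]$$
satisfies $(1-\varepsilon)f\le f_\varepsilon\le f$.

Write its pieces as $\mathbf b_l^T\xi+c_l$. As in [2], the bound for $f_\varepsilon$ equals
$$\begin{aligned}\max\ &\sum_l(\mathbf b_l^T\lambda_{1,l}+c_l\lambda_{0,l})\\ \text{s.t. }&\sum_l\lambda_{0,l}=1,\qquad\sum_l\lambda_{1,l}=\mu,\qquad\sum_l\Lambda_l(i,j)\ge\Sigma_{ij},\\ &0\le\lambda_{1,l}(i)\le\lambda_{0,l},\qquad\Lambda_l(i,j)\le\min\{\lambda_{1,l}(i),\lambda_{1,l}(j)\}.\end{aligned}\tag{LP}$$
Indeed, a distribution in $\mathcal P$ gives a feasible point of equal value by splitting its moments according to the maximizing piece. Conversely, given a feasible point, select $l$ with probability $\lambda_{0,l}$ and use the comonotone coupling with means $\lambda_{1,l}/\lambda_{0,l}$. This distribution lies in $\mathcal P$, and its value is at least the objective.

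For the running time, use the dual of the moment problem. It minimizes $\widehat H(\mu,\Sigma)$ over submodular quadratics $H\ge f_\varepsilon$ and has $O(n^2)$ variables. Separation takes one minimum cut per affine piece [10]. The ellipsoid method [20] makes a number of separation calls polynomial in the dimension and in the encoding lengths of the objective and of a single constraint. ∎

## 4 Tightness Proofs

We now show that the exponents in Theorem 1 cannot be lowered. Semidefinite formulations are treated first, followed by running time.

Both proofs use *patterns*. A pattern is a pair $T=(J,a)$ with $J\subseteq[M]$ and $a\in\mathbb Z_q^J$. Its set of bits is
$$\mathcal B(T)=\{u_{i,a_i}:i\in J,\ a_i\ge1\}\cup\{v_{i,a_i+1}:i\in J,\ a_i\le q-2\}.$$
At the code word $z(x)$, all bits in $\mathcal B(T)$ equal one exactly when $x_J=a$.

### 4.1 Tightness for Semidefinite Programs

We use the following result of Grigoriev [21], in the form given in [13, Theorem 1.12].

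**Fact.** *For odd $N\ge3$, the nonnegative function $g(b)=(\sum_ib_i-N/2)^2-1/4$ on $\{0,1\}^N$ is not a sum of squares of polynomials of degree at most $(N-1)/2$.*

Fix $p\ge1$ and $M\ge\max\{2p,3\}$. Let $N$ be the largest odd integer not exceeding $\binom Mp$, and let $\mathcal I$ be a family of $N$ distinct $p$-subsets of $[M]$. Put
$$U=\{(I,a):I\in\mathcal I,\ a\in\mathbb Z_q^I\}.$$
A digit vector $x\in\mathbb Z_q^M$ addresses the $N$ positions $U(x)=\{(I,x_I):I\in\mathcal I\}$. For $y\in\{0,1\}^U$, let $y[x]\in\{0,1\}^N$ be the bits at those positions, and define
$$h(y,x)=g(y[x]).$$

**Proposition 1.** *Let $\theta=2^{-1/p}$. There are $\eta,c>0$, depending only on $M$ and $p$, such that for every $q\ge2$, each PSD factorization of $h+\eta$ has order at least $c\,(q/\log q)^{\theta M}$.*

*Proof.* All expectations are uniform, and all constants depend only on $M$ and $p$. Put $d=(N-1)/2$.

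The sums of squares of polynomials of degree at most $d$ form a closed cone of functions on $\{0,1\}^N$. By the Fact and separation, there are $D:\{0,1\}^N\to[-1,1]$ and $\eta,\gamma>0$ such that
$$\mathbb E[D\varphi^2]\ge0\ \text{ whenever }\deg\varphi\le d,\qquad\mathbb E[D(g+\eta)]=-\gamma. \tag{6}$$
Let $h(y,x)+\eta=\mathbf P_y\bullet\mathbf Q_x$ be a factorization of order $s$. We may assume $s\le q^M$, since otherwise there is nothing to prove.

*Step 1: normalization.* Restrict to the range of $\mathbb E_x\mathbf Q_x$ and apply a congruence, so that $\mathbb E_x\mathbf Q_x=\mathbf I$, of order at most $s$. Then $\operatorname{tr}\mathbf P_y\le b_0:=\max(g+\eta)$.

Put $\mathbf R_x=\mathbf Q_x^{1/2}$ if $\operatorname{tr}\mathbf Q_x\le2s$, and $\mathbf R_x=0$ otherwise. By Markov's inequality, the first case has probability at least $1/2$. Define
$$\mathbf F_y=\mathbb E_x\big[D(y[x])\,\mathbf R_x^2\big].$$
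Then $-\mathbf I\preceq\mathbf F_y\preceq\mathbf I$, and the entries of $\mathbf F_y$ have degree at most $N$ in $y$. For each $x$ the vector $y[x]$ is uniform, so (6) gives
$$\mathbb E_y[\mathbf P_y\bullet\mathbf F_y]\le-\gamma/2.$$
With $\kappa=\gamma/(6b_0)$, this implies $\mathbb E_y\max\{0,-\lambda_{\min}(\mathbf F_y)\}\ge3\kappa$. The quantity being averaged is at most one, so
$$\mathbb P_y\big(\lambda_{\min}(\mathbf F_y)\le-2\kappa\big)\ge\kappa. \tag{7}$$

*Step 2: a witness of low degree.* An eigenvalue $\lambda$ of $\mathbf F_y$ contributes $(\lambda+\kappa)(1-\lambda)^{2j}$ to $\operatorname{tr}[(\mathbf F_y+\kappa\mathbf I)(\mathbf I-\mathbf F_y)^{2j}]$. This contribution is always at most $(1+\kappa)^{2j+1}$. It is at most $-\kappa(1+2\kappa)^{2j}$ when $\lambda\le-2\kappa$. By (7), the expected trace is at most
$$s(1+\kappa)^{2j+1}-\kappa^2(1+2\kappa)^{2j},$$
which is negative for some positive integer $j=O(\log2s)$.

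Let $\mathbf A_y$ be $(\mathbf I-\mathbf F_y)^j$ times the positive constant that makes $\mathbb E_y\|\mathbf A_y\|^2=1$. It has degree at most $\ell=jN=O(\log q)$, and
$$\mathbb E_{x,y}\big[D(y[x])\,\|\mathbf A_y\mathbf R_x\|^2\big]=\mathbb E_y\operatorname{tr}(\mathbf F_y\mathbf A_y^2)\le-\kappa. \tag{8}$$

*Step 3: degree reduction.* Write the Fourier expansion
$$\mathbf A_y=\sum_{\alpha\subseteq U,\ |\alpha|\le\ell}\mathbf C_\alpha(-1)^{\sum_{e\in\alpha}y_e},\qquad\sum_\alpha\|\mathbf C_\alpha\|^2=1.$$
For each $x$, split it as $\mathbf A^-+\mathbf A^+$, where $\mathbf A^-$ collects the terms with $|\alpha\cap U(x)|\le d$.

Once $x$ and the bits outside $U(x)$ are fixed, the entries of $\mathbf A^-\mathbf R_x$ have degree at most $d$ in $y[x]$. Hence $\mathbb E[D(y[x])\|\mathbf A^-\mathbf R_x\|^2]\ge0$ by (6). Parseval's identity and $\mathbb E_x\mathbf R_x^2\preceq\mathbf I$ give
$$\mathbb E\|\mathbf A^-\mathbf R_x\|^2\le\mathbb E\|\mathbf A_y\mathbf R_x\|^2\le1.$$
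Since $\mathbf R_x^2\preceq2s\mathbf I$, Parseval's identity also gives
$$\chi:=\mathbb E\|\mathbf A^+\mathbf R_x\|^2\le2s\pi,\qquad\text{where }\ \pi=\max_{|\alpha|\le\ell}\mathbb P_x\big(|\alpha\cap U(x)|>d\big).$$
Expanding the square in (8) and applying Cauchy–Schwarz yields $\kappa\le2\sqrt\chi+\chi$. As $\kappa\le1$, we get $\chi\ge\kappa^2/9$. Therefore
$$s\pi\ge\kappa^2/18. \tag{9}$$

*Step 4: the overlap estimate.* Fix $\alpha$ with $|\alpha|\le\ell$. For each digit $i$, the set
$$V_i=\{a_i:(I,a)\in\alpha,\ i\in I\}$$
has at most $\ell$ elements. Let $J=\{i:x_i\in V_i\}$. Whenever $(I,x_I)\in\alpha$, we have $I\subseteq J$.

If $|\alpha\cap U(x)|>d$, then $J$ contains at least $(N+1)/2\ge\frac12\binom Mp$ subsets of size $p$. Thus
$$\Big(\frac{|J|}M\Big)^p\ge\binom{|J|}p\Big/\binom Mp\ge\frac12,$$
that is, $|J|\ge\theta M$. The digits are independent, so a union bound over $J$ gives $\pi\le2^M(\ell/q)^{\theta M}$. This also holds, trivially, if $\ell>q$. Combining it with (9) and $\ell=O(\log q)$ proves the claim. ∎

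The next statement is the standard passage from a formulation to a factorization [12]. We include the proof because strict feasibility is not assumed.

**Proposition 2.** *Let $\mathcal S\neq\emptyset$ be defined by linear equations and $\mathcal L(\zeta)\succeq0$. If an affine function $\sigma$ is nonnegative on $\mathcal S$, then $\sigma(\zeta)=\mathbf P\bullet\mathcal L(\zeta)+c$ on $\mathcal S$ for some $\mathbf P\succeq0$ and $c\ge0$.*

*Proof.* Take $\zeta_0$ in the relative interior of $\mathcal S$. The kernel of $\mathcal L(\zeta_0)$ lies in the kernel of $\mathcal L(\zeta)$ for all $\zeta\in\mathcal S$, and hence for all $\zeta$ in its affine hull. Restricting to this affine hull and to the range of $\mathcal L(\zeta_0)$ gives a strictly feasible description of $\mathcal S$. Strong duality with dual attainment gives the identity, with $c=\inf_{\mathcal S}\sigma$. ∎

We can now prove the main result.

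**Theorem 2.** *Fix $r\ge1$ and $\delta\in(0,1)$. For all sufficiently small $\varepsilon>0$ and every integer $1\le K\le\varepsilon^{-1/\delta}$, there is a loss (1) with at most $K$ pieces, $n\le\varepsilon^{-\delta}$ and $R\le1/\varepsilon$ for which every $\varepsilon$-formulation has size at least*
$$(K\varepsilon^{-r/2})^{1-\delta}.$$

*Proof.* Choose $p$ with $\theta=2^{-1/p}\ge1-\delta/2$, and set
$$m=\Big\lceil\frac{10r(p+1)}\delta\Big\rceil,\qquad q=\big\lfloor\varepsilon^{-1/(2m+2p+1)}\big\rfloor,\qquad m_0=\lfloor\log_qK\rfloor.$$
As $\varepsilon\to0$ we have $q\to\infty$, and eventually
$$q^{2m+2p+1}\le1/\varepsilon\le q^{2m+2p+2}. \tag{10}$$
Thus $M=rm+m_0$ is bounded in terms of $r$ and $\delta$. All constants below can therefore be chosen uniformly in $K$.

*The loss.* Take $f$ and $G$ from (4). Add one Bernoulli variable $e_T$ for each pattern $T=(J,a)$ with $|J|=2p$. These variables have coefficient zero in $f$. For large $q$,
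$$n=2M(q-1)+\binom M{2p}q^{2p}\le q^{2p+1}\le\varepsilon^{-\delta}.$$
We may take $R=(4q)^m/2+n_0\le1/\varepsilon$, and $\|f\|_\infty=O(q^{2m})$. Let $\xi(x)$ consist of $z(x)$ and the values $e_T(x)=\mathbb I(x_J=a)$.

*Submodular majorants.* Expanding $g$ gives
$$h(y,x)=\frac{N^2-1}4-\frac12\sum_{I,I'\in\mathcal I}\mathbb I\big(y_{I,x_I}\ne y_{I',x_{I'}}\big).$$
Each summand depends on $x$ through at most $2p$ digits. Enlarging each such set of digits to size $2p$, we can write
$$h(y,x)=\frac{N^2-1}4-\sum_Tc_T(y)e_T(x),\qquad c_T(y)\ge0,\qquad\sum_Tc_T(y)\le\Gamma:=N^2q^{2p}.$$
Define the submodular quadratic
$$H_y(z,e)=\frac{N^2-1}4-\sum_Tc_T(y)\,e_T\Big(1-\sum_{b\in\mathcal B(T)}(1-b)\Big).$$
The factor multiplying $c_T(y)$ is at most the indicator that all bits of $\mathcal B(T)$ equal one. Consequently:

- $H_y\ge-\Gamma$ everywhere;
- $H_y(z(x),e)\ge h(y,x)\ge0$ for every $e$;
- $H_y(\xi(x))=h(y,x)$.

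By Lemma 1, $G-f\ge1$ away from the code words. Hence $G_y=G+H_y/\Gamma$ is a submodular majorant of $f$ on the whole cube, and
$$G_y(\xi(x))=f(\xi(x))+h(y,x)/\Gamma. \tag{11}$$

*The factorization.* Take an $\varepsilon$-formulation of size $s$ and append the inequalities (2). Let $\mathcal S$ be the resulting set, described by a matrix inequality $\mathcal L\succeq0$ of order $s+n^2+n$. By (3) and Definition 1, the affine function
$$\sigma_y=\widehat G_y(\mu,\Sigma)+\varepsilon\|f\|_\infty-\omega$$
is nonnegative on $\mathcal S$. Write $\sigma_y=\mathbf P_y\bullet\mathcal L+c_y$ as in Proposition 2.

For the moments of the point mass at $\xi(x)$, the set $\mathcal P$ contains only that point mass. So $\mathcal S$ contains a point $\zeta_x$ with these moments whose objective $\omega_x$ satisfies
$$\beta_x:=f(\xi(x))+\varepsilon\|f\|_\infty-\omega_x\in\big[0,\,3\varepsilon\|f\|_\infty\big].$$
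By (11), $\sigma_y(\zeta_x)=h(y,x)/\Gamma+\beta_x$. By (10), $\varepsilon\Gamma\|f\|_\infty=O(1/q)$. Thus $\Gamma\beta_x\le\eta$ for large $q$, with $\eta$ from Proposition 1. The identity
$$h(y,x)+\eta=\Gamma\,\mathbf P_y\bullet\mathcal L(\zeta_x)+\Gamma c_y+(\eta-\Gamma\beta_x)$$
is then a PSD factorization of order $s+n^2+n+2$.

*The exponent.* For large $q$, Proposition 1 gives $s+n^2+n+2\ge q^{\theta M-1}$. We also have $n^2+n+2\le q^{4p+3}$ and $\theta M\ge m/2\ge4p+5$. Hence $s\ge q^{\theta M-2}$.

On the other hand, $K<q^{m_0+1}$ and (10) give
$$K\varepsilon^{-r/2}\le q^{M+r(p+1)+1}.$$
Finally, the choice of $m$ ensures
$$\theta M-2\ \ge\ (1-\delta)M+5r(p+1)-2\ \ge\ (1-\delta)\big(M+r(p+1)+1\big).$$
This proves the theorem. ∎

**Note.** An exact formulation is an $\varepsilon$-formulation for every $\varepsilon$. For $K=r=1$, Theorem 2 gives size at least $n^{(1-\delta)/(2\delta)}$ for arbitrarily large $n$. Since $\delta$ is arbitrary, even single squares do not all have exact semidefinite formulations of polynomial size. One completely positive matrix of order $2n+1$ suffices for each of them [1].

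### 4.2 Tightness for Running Time

Theorem 2 does not cover methods that process the moments in a non-affine way. For these we use SETH [22]. It states that there is no $\gamma>0$ such that, for every fixed clause width, satisfiability of CNF formulas in $\nu$ variables can be decided in time $O(2^{(1-\gamma)\nu})$.

**Theorem 3.** *Assume SETH, and fix $r\ge1$, $\delta\in(0,r/2)$ and $C>0$. No deterministic algorithm, given $\varepsilon$ and an instance of (P) of length $L$ with $K=1$ and $\mathcal P\neq\emptyset$, computes $V$ to within $\varepsilon\|f\|_\infty$ in time $O(L^C\varepsilon^{-r/2+\delta})$.*

*Proof.* Take a formula with $\nu$ variables and $c\ge1$ distinct nonempty clauses, each of width at most $p-1$. Use (4) with $m_0=0$ and $M=rm$, where $m\ge p+1$ is a constant chosen below.

*Encoding the formula.* Divide the variables into $M-1$ blocks of size at most $\lceil\nu/(M-1)\rceil$. Choose a prime $q$ between $2^{\lceil\nu/(M-1)\rceil}$ and twice that number. Then $q^{M-1}=O(2^\nu)$, and $q\ge M$ for large $\nu$.

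A vector $x\in\mathbb Z_q^M$ assigns to block $i$ the low-order bits of $(x_i-x_M)\bmod q$. Every truth assignment arises in this way. Adding a constant to all digits does not change the assignment.

Each clause is determined by $x_J$ for some set $J$ of $p$ digits. For each clause, list the patterns on its set $J$ that satisfy it. Let $\mathcal T$ be the combined list, with repetitions kept, so that $1\le|\mathcal T|\le cq^p$. Add a variable $e_T$ for each entry of $\mathcal T$, and one further variable $e_0$.

*The moments.* For $x^*\in\mathbb Z_q^M$, construct a distribution $\mathbb P_{x^*}$ as follows.

1. Draw a uniform polynomial $\psi$ of degree at most $p$ over the field $\mathbb Z_q$, and put $x_i=x_i^*+\psi(i)$.
2. Set $z=z(x)$, $e_T=\mathbb I(x_J=a)$ for $T=(J,a)$, and $e_0=\mathbb I(\psi\text{ is constant})$.

Any $p+1$ digits are independent and uniform. The event $e_0=1$ has probability $\eta=q^{-p}$, and each digit is uniform conditionally on it. Therefore the means do not depend on $x^*$. Neither do the cross moments of pairs that contain a bit of $z$.

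Use these values for $\mu$ and $\Sigma$, and set the remaining lower bounds to zero. They can be computed by enumerating $\psi$ with $x^*=0$. Every $\mathbb P_{x^*}$ belongs to $\mathcal P$. For $b\in\mathcal B(T)$, the lower bound on $\mathbb E[e_Tb]$ equals $\mathbb E[e_T]$. Hence, under every distribution in $\mathcal P$,
$$e_T\le b\quad\text{almost surely, for all }b\in\mathcal B(T). \tag{12}$$

*The loss.* Put
$$Z=\sum_{T\in\mathcal T}e_T,\qquad\alpha=\frac18,\qquad\beta=\frac{\alpha\eta}{|\mathcal T|^2},\qquad\sigma=\alpha e_0+\beta Z\in\Big[0,\frac3{16}\Big],$$
and let
$$f'=(t_1+\sigma)^2+\sum_{\rho=2}^rt_\rho^2.$$
Clearing denominators puts $f'$ in the form (1) without changing the ratio of any error to $\|f'\|_\infty$.

With $Y=\sum_{i\in I_1}w_iY_i$ we have $t_1=2Y+S_1$. Thus
$$f'=G'-\Delta+2\sigma S_1+2\alpha\beta e_0Z+\beta^2Z^2,\qquad G'=G+4\sigma Y+\alpha^2e_0. \tag{13}$$
The quadratic $G'$ is submodular, and each of its products contains a bit of $z$. So its expectation under every $\mathbb P_{x^*}$ equals $\widehat{G'}$.

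*Case (1): the formula is satisfiable.* Let $x^*$ encode a satisfying assignment. Under $\mathbb P_{x^*}$ we have $\Delta=S_1=0$, and $Z=c$ whenever $e_0=1$. By (13), the bound for $f'$ satisfies
$$V\ge\widehat{G'}+2\alpha\beta\eta c.$$

*Case (2): the formula is unsatisfiable.* Take any distribution in $\mathcal P$. At code words, (12) gives $Z\le c-1$. Elsewhere $\Delta\ge1$. Thus, almost surely,
$$e_0Z\le(c-1)e_0+|\mathcal T|\Delta.$$
Lemma 1 gives $|S_1|\le2\sqrt\Delta\le2\Delta$, so $2\sigma S_1\le\frac34\Delta$. Moreover, $2\alpha\beta|\mathcal T|\le\frac14$ and $\beta^2Z^2\le\alpha\beta\eta$. Substituting in (13) yields
$$f'\le G'+2\alpha\beta(c-1)e_0+\alpha\beta\eta.$$
By (3),
$$V\le\widehat{G'}+2\alpha\beta\eta c-\alpha\beta\eta.$$

*The running time.* The two cases differ by at least $\alpha\beta\eta\ge q^{-4p}/(64c^2)$, while $\|f'\|_\infty\le r(4q)^{2m}$. They are therefore distinguished at an accuracy with $1/\varepsilon=O(c^2q^{2m+4p})$.

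The instance can be built in time polynomial in $cq^p$, with an absolute exponent. The supposed algorithm would then decide satisfiability in time
$$\operatorname{poly}(\nu)\,q^{C_1p+M-2\delta m},$$
where $C_1$ depends only on $C$ and $r$. Choose $m$ with $\delta m\ge C_1p+1$. The exponent of $q$ is then at most $(M-1)(1-\delta/r)$, so the time is $\operatorname{poly}(\nu)\,2^{(1-\delta/r)\nu}$. This holds for every fixed $p$, which contradicts SETH. ∎

## 5 Numerical Examples

We compare the linear and doubly nonnegative approaches on the standard cycle example for semidefinite relaxations of cuts. All values come from closed formulas.

Let $n\ge3$, $f=(\xi_1-\xi_n)^2$ and $\phi=\pi/(n-1)$. Take all means equal to $1/2$, set $\Sigma_{i,i+1}=(1+\cos\phi)/4$, and let the other lower bounds be zero. The constraints say that $\mathbb P(\tilde\xi_i\ne\tilde\xi_{i+1})\le\sin^2(\phi/2)$. Hence
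$$V=(n-1)\sin^2(\phi/2).$$
The union bound gives one inequality. For the other, take a fair first bit and make the changes between consecutive bits disjoint events. Since $f=\max\{\xi_1-\xi_n,\xi_n-\xi_1\}$ on the cube, (LP) with these two pieces is exact.

For the relaxation in [1], take unit vectors $g_1,\dots,g_n$ in a plane at successive angles $\phi$, and a unit vector $g_0$ orthogonal to it. The Gram matrix of $g_0$ and the vectors $(g_0\pm g_i)/2$ is feasible. Its objective is $1$, the largest value allowed by nonnegativity.

| $n$ | Exact bound | Doubly nonnegative bound | Gap (%) |
|---|---|---|---|
| 4 | 0.750 | 1 | 33 |
| 5 | 0.586 | 1 | 71 |
| 7 | 0.402 | 1 | 149 |
| 10 | 0.271 | 1 | 268 |

Here the linear form takes only three values, so few affine pieces are needed. In (4), each $t_\rho$ takes $q^m$ different values on the code words.

## 6 Conclusions

For maxima of $K$ square losses of fixed rank $r$ in Bernoulli variables, we have determined the optimal exponents of $K$ and $1/\varepsilon$ in the size of semidefinite formulations of the moment bound. They are $1$ and $r/2$, allowing a polynomial factor in $n$ and $\log R$, and a linear program attains both. Under SETH, $r/2$ is also the optimal exponent for running time.

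These are worst-case results. They do not determine the best polynomial factor in $n$, and our constructions use covariance bounds on many pairs. It would be useful to know which sparse patterns of covariance information allow size polynomial in $n$ and $\log(1/\varepsilon)$.

## References

1. B. Unluturk, D. Padmanabhan, K. Natarajan. On completely positive and semidefinite programs for moment bounds on maximum of random quadratics. arXiv:2610.19684, 2026.
2. K. Natarajan, D. Padmanabhan, A. Ramachandra. Distributionally robust optimization through the lens of submodularity. Preprint.
3. S. Burer, K. Natarajan, R. Willemsen. On the semidefinite representability of continuous quadratic submodular minimization with applications to pricing and moment problems. arXiv:2504.03996, revised 2026.
4. K. Allemand, K. Fukuda, T. M. Liebling, E. Steiner. A polynomial case of unconstrained zero-one quadratic optimization. *Math. Program.* 91, 2001.
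5. S. A. Vavasis. Approximation algorithms for indefinite quadratic programming. *Math. Program.* 57, 1992.
6. P. M. Pardalos, S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *J. Global Optim.* 1, 1991.
7. T. Matsui. NP-hardness of linear multiplicative programming and related problems. *J. Global Optim.* 9, 1996.
8. Y. Chen, Y. Xia. Standard quadratic programming is NP-hard with one negative direction. arXiv:2612.16731, 2026.
9. P. J. Carstensen. Complexity of some parametric integer and network programming problems. *Math. Program.* 26, 1983.
10. E. Boros, P. L. Hammer. Pseudo-Boolean optimization. *Discrete Appl. Math.* 123, 2002.
11. H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE Trans. Pattern Anal. Mach. Intell.* 25, 2003.
12. J. Gouveia, P. A. Parrilo, R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38, 2013.
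13. J. R. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015. arXiv:1411.6317.
14. P. K. Kothari, A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.
15. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.
16. H. Fawzi, J. Saunderson, P. A. Parrilo. Sparse sums of squares on finite abelian groups and improved semidefinite lifts. *Math. Program.* 160, 2016.
17. N. Nisan, A. Wigderson. Hardness vs randomness. *J. Comput. Syst. Sci.* 49, 1994.
18. I. Pitowsky. Correlation polytopes: their geometry and complexity. *Math. Program.* 50, 1991.
19. M. M. Deza, M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.
20. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 2nd edition, 1993.
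21. D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. *Comput. Complexity* 10, 2001.
22. R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.* 62, 2001.
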